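# ZINE: Dense Precision Matrix Estimation for Compositional Data with Structural Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative abundances do not determine the precision matrix of the underlying log-abundances, and the usual remedy is to assume sparsity. We ask whether structural zeros, ordinarily treated as a nuisance, can replace that assumption. They can, provided that an absent taxon drops out of the network, as it does in hurdle graphical models. For five or more taxa we list all nonidentifiable pairs of precision matrices. It follows that a single nonzero correlation between log-ratios of disjoint pairs identifies the entire matrix. For independently occurring zeros, we construct a zero-instrumented network estimator (ZINE) with spectral error of order $\kappa^{-1}\sqrt{p/n}$, where $\kappa^2$ is the expected squared interaction weight of the absent taxa divided by $p$. The bound needs no sparsity, has no identification error term, and holds once $p$ and $n/p$ exceed a multiple of $\kappa^{-6}$. A matching lower bound holds near every such matrix. When $\kappa$ is bounded away from zero, compositions with zeros attain the optimal rate for absolute abundances, whereas compositions without zeros admit no consistent estimator.

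## 1 Introduction

Sequencing a microbial community yields the proportions of $p$ taxa but not their absolute abundances, known as the basis. Conditional dependence among taxa is described by the precision matrix $\Omega$ of the log-basis. Zhang, Wang, and Lin (2023, Theorem 1) showed that the Moore–Penrose inverse of the centered log-ratio covariance matrix is

$$\Omega_c=\Omega-\frac{\Omega\mathbf 1\mathbf 1^T\Omega}{\mathbf 1^T\Omega\mathbf 1}.\tag{1}$$

Normalization therefore erases a rank-one matrix with $p$ free parameters. Their CARE estimator is consistent when $\Omega$ is sparse and $p$ is large. Without sparsity, a large $p$ does not help in the spectral norm, since the erased matrix has norm at least $\lambda_{\min}(\Omega)$.

The same article discusses structural zeros, which record truly absent taxa, and counts them among the limitations of its method. Yet (1) suggests a use for them. The erased direction is the vector of row sums $\Omega\mathbf 1$. If an absent taxon leaves the network, the row sums of its neighbors change, so samples with different zeros lose *different* directions. Can the zeros, then, do the work of sparsity?

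This article answers the question in three steps.

1. We classify all failures of identifiability for $p\ge5$. They occur only when the composition shows no dependence between disjoint log-ratios.
2. We use the zeros to build an instrument for the unobserved scale of each sample. This gives an estimator of a dense $\Omega$ that needs only one convex program and one further pass through the data.
3. We prove that its rate $\kappa^{-1}\sqrt{p/n}$ is locally minimax optimal.

The last two results allow $n$ to be proportional to $p$. In that regime a pattern of zeros is typically never seen twice.

### 1.1 Related Work

Methods for basis covariance or precision matrices rely on sparsity (Kurtz et al. 2015; Fang et al. 2017; Cao, Lin, and Li 2019; Molstad, Ekvall, and Suder 2022; Zhang, Wang, and Lin 2023). Treatments of structural zeros commonly give the present taxa a submatrix of a common *covariance* matrix (Kaul, Davidov, and Peddada 2016; Zhang, Wang, and Lin 2023, Sec. 5.2; Schwob et al. 2026). We call this masking. A randomly masked composition can be generated from a complete one, so masking cannot improve identifiability.

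Our basis model instead takes a submatrix of a common *precision* matrix. It is the covariance specification in the hurdle graphical model of McDavid et al. (2019, eq. 7), who observe the basis. Ha et al. (2020) fit a hurdle model to log-ratio transformed microbiome data. To our knowledge, the identification of the basis precision matrix after normalization has not been studied in this model.

Several ideas below have precedents. Xiao et al. (2017) infer ecological interactions from steady states with different sets of species. Rigobon (2003) identifies simultaneous equations through changes in covariance across regimes. Our instrument is a centered linear function of random exposures, as in Borusyak and Hull (2023).

### 1.2 Organization of the Article

Section 2 specifies the model and settles identifiability. Section 3 constructs the estimator, Section 4 gives the upper and lower bounds, and Section 5 discusses limitations. All proofs are in the supplementary materials.

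We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a matrix $B=(b_{ij})$, $\|B\|_c$ is the largest norm of a column, $B^+$ is the Moore–Penrose inverse, and $B^\circ$ is $B$ with its diagonal set to zero. The standard basis vectors are $e_j$.

## 2 Model Specification and Identifiability

Let $W\in[0,\infty)^p$ be the basis and $X=W/\sum_jW_j$ the composition. The *pattern* $v\in\{0,1\}^p$ has entries $v_j=I(W_j>0)$ and support $S$, and $V=\operatorname{diag}(v)$. Set $Y_j=\log W_j$ for $j\in S$ and $Y_j=0$ otherwise. Observing $X$ is equivalent to observing $v$ and the centered log-ratios

$$Z=G_vY,\qquad G_v=V-vv^T/|S|.$$

For an empty community we put $X=0$ and $G_v=0$. We assume that

$$Y\mid v\sim N\{\mu(v),\Sigma_v\},\qquad \Sigma_v=(V\Omega V)^+,\tag{2}$$

where $\Omega\succ0$ and $\mu(v)$ is supported on $S$. Thus the present taxa have precision matrix $\Omega_{SS}$, and $\Sigma_v\Omega V=V$.

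Under (2), the regression of a present taxon $j$ on the other present taxa has coefficients $-\omega_{ij}/\omega_{jj}$ and residual variance $1/\omega_{jj}$, whatever the pattern. Conversely, for Gaussian laws this invariance forces (2). The model thus says that direct interactions are stable and that an absent taxon transmits no dependence. Under masking, a missing taxon still links its neighbors, which suits a taxon that is present but undetected.

The data identify $G_v\Sigma_vG_v$ for every pattern of positive probability. Our first result determines what these matrices reveal about $\Sigma=\Omega^{-1}$.

**Theorem 1.** *Let $p\ge5$, and let $\Omega\ne\Omega'$ be positive definite with inverses $\Sigma,\Sigma'$. The following are equivalent.*

1. *$G_v\Sigma_vG_v=G_v\Sigma_v'G_v$ for every pattern with at most two zeros.*
2. *The same equality holds for every pattern.*
3. *For some diagonal matrix $\Lambda$, one of the following holds:*

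   *(a) $\Sigma=\Lambda+c\mathbf 1\mathbf 1^T$ and $\Sigma'=\Lambda+c'\mathbf 1\mathbf 1^T$ for some $c\ne c'$;*

   *(b) $\Sigma$ and $\Sigma'$ are the two matrices $\Lambda+c\mathbf 1\mathbf 1^T\pm b(e_k\mathbf 1^T+\mathbf 1e_k^T)$ for some $c$, $k$, and $b\ne0$.*

In both exceptional families, log-ratios of disjoint pairs are uncorrelated. This gives a criterion in terms of observable quantities.

**Corollary 1.** *Let $p\ge5$, and suppose that every pattern with at most two zeros has positive probability. If*

$$\operatorname{Cov}\{\log(X_i/X_j),\log(X_k/X_l)\mid v=\mathbf 1\}\ne0$$

*for some four distinct taxa, then the law of $X$ determines $\Omega$ among all positive definite matrices.*

The corollary allows arbitrary means $\mu(v)$ and dependent zeros. In particular, it covers the full model of McDavid et al. (2019).

As an example, let $\Omega=\Omega_1+\gamma\mathbf 1\mathbf 1^T/p$. Here $\Omega_1\succ0$ is a circulant matrix supported on a cycle, with nonzero edge weight, and $\gamma\ge0$ represents diffuse competition. Compositions without zeros carry no information about $\gamma$, because changing it adds a multiple of $\mathbf 1\mathbf 1^T$ to $\Sigma$. With zeros, $\gamma$ is identified.

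## 3 Zero-Instrumented Network Estimation

Theorem 1 uses patterns that may be exponentially rare. For estimation we must pool information across patterns. Fix $R>1$, and let $\mathcal U(R)$ be the set of symmetric matrices with all eigenvalues in $[1/R,R]$.

**Condition 1.** The indicators $v_j$ are independent, with $\pi_j=P(v_j=1)\ge1/R$. Moreover, $\mu(v)=V\mu$ for some $\mu\in\mathbb R^p$.

Both $\pi$ and $\mu$ are unknown, and some $\pi_j$ may equal 1.

To motivate the method, take $\mu=0$. Suppose that we knew $h=V\Omega g$ for a single vector $g$ supported on $S$. Then $\operatorname{Cov}(Y,h^TY\mid v)=g$ would be known. If $\mathbf 1^Th\ne0$, this is exactly the information that the log-ratios lack.

Accordingly, for a guess $B$ of $\Omega$, define $h=VBg$, $\tau=\mathbf 1^Th$, and

$$\widetilde Y=Z-v\,\frac{h^TZ}{\tau},\qquad \widehat\Sigma=\widetilde Y\widetilde Y^T+\frac{gv^T+vg^T}{\tau}-\frac{h^Tg}{\tau^2}\,vv^T.\tag{3}$$

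**Lemma 1.** *Let $\mu=0$, let $g=Vg$ be a function of $v$, and suppose that $\tau\ne0$. With $\Delta=B-\Omega$ and $\rho=\Sigma_v\Delta g$,*

$$E(\widehat\Sigma\mid v)-\Sigma_v=-\frac{\rho v^T+v\rho^T}{\tau}+\frac{(g+\rho)^T\Delta g}{\tau^2}\,vv^T.$$

The bias vanishes when $\Delta g=0$. We therefore want a vector $g$ that makes $\tau$ large but is nearly orthogonal to every fixed direction, so that it misses the low-rank error of a naive estimator. The zeros supply one:

$$g=V\Omega^\circ(v-\pi).$$

Its covariance matrix has bounded norm, while $\mathbf 1^TV\Omega g$ is close to $\|g\|^2$, which can be of order $p$.

Given $n$ independent compositions, we form three disjoint subsamples of size $n_0=\lfloor n/3\rfloor$ and use one for each step below.

**Step 1 (centering).** Let $\hat\pi_j$ be the larger of $1/R$ and the observed frequency of taxon $j$, and put $\widehat\Pi=\operatorname{diag}(\hat\pi)$. Let $\hat\mu_j$ be the average of $Z_j-Z_1$ over samples containing both taxa, or 0 if there are none. In the other two subsamples, replace $Z$ by $Z-G_v\hat\mu$.

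**Step 2 (pilot and instrument).** Solve the convex program

$$B_0\in\arg\min_{B\in\mathcal U(R)}\Bigl\|\frac1{n_0}\sum_k(Z_kZ_k^TBV_k-V_k)\Bigr\|_F.\tag{4}$$

For any matrix $B$, define

$$g_B=V(B^\circ)^T(v-\hat\pi),\qquad s(B)=\sum_{i\ne j}\hat\pi_i\hat\pi_j(1-\hat\pi_j)b_{ji}^2.$$

From now on, $g=g_{B_0}$ and $s=s(B_0)$.

**Step 3 (correction).** Put $q=1-1/(4R^3)$ and $T=\lceil\log(n/p)/\{2\log(1/q)\}\rceil$. Take disjoint batches of sizes

$$m_t=\lfloor n_0(1-\sqrt q)\,q^{(T-1-t)/2}\rfloor,\qquad t=0,\dots,T-1.$$

For each sample in batch $t$, compute $\tau$ with $B=B_t$ and set $\chi=I(\tau\ge\|g\|^2/2>s/4)$. When $\chi=1$, compute $\widehat\Sigma$ from (3). Then update

$$B_{t+1}=B_t-\frac1{Rm_t}\sum_{k\in\text{batch }t}\chi_k(\widehat\Sigma_kB_tV_k-V_k)\widehat\Pi^{-1}.\tag{5}$$

The ZINE estimator is $\widehat\Omega=(B_T+B_T^T)/2$, where the superscript denotes transposition. Its only tuning input is $R$. Since $\widehat\Sigma$ has rank at most three, Step 3 takes $O(np^2)$ operations.

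## 4 Theoretical Properties

The information carried by the zeros is measured by

$$\kappa^2=\kappa^2(\Omega)=\frac1p\sum_{j=1}^p(1-\pi_j)\sum_{i\ne j}\omega_{ij}^2.$$

A taxon contributes if it is sometimes absent and interacts with others when present.

### 4.1 Rate of Convergence

**Theorem 2.** *For every $R>1$ and $\alpha\in(0,1)$ there is a constant $C$ with the following property. If (2) and Condition 1 hold, $\Omega\in\mathcal U(R)$, and*

$$\min(p,\,n/p)\ge C\kappa^{-6},\tag{6}$$

*then with probability at least $1-\alpha$,*

$$\|\widehat\Omega-\Omega\|\le\frac C\kappa\sqrt{\frac pn}.$$

No entry of $\Omega$ needs to vanish. The bound also tends to zero as $n\to\infty$ for any fixed $p\ge C\kappa^{-6}$. By comparison, the bounds for CARE require sparsity and contain a term that does not decrease with $n$.

### 4.2 Local Minimax Optimality

**Theorem 3.** *Let $p\ge5$ and $\Omega_*\in\mathcal U(R)$. Assume (2) and Condition 1, with $\mu=0$ and $\pi$ known. Let $\mathcal N$ consist of the symmetric matrices with $\|\Omega-\Omega_*\|_F\le1/(2R)$. There is a constant $c>0$, depending only on $R$, such that*

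$$\inf_{\widetilde\Omega}\sup_{\Omega\in\mathcal N}P\bigl(\|\widetilde\Omega-\Omega\|\ge c\,r_n\bigr)\ge\frac12,\qquad r_n^2=\min\Bigl[1,\frac{p}{n\{\kappa^2(\Omega_*)+1/p\}}\Bigr].$$

*If all $\pi_j=1$, the bound holds with $r_n=1$. If the basis is observed, it holds with $r_n^2=\min(1,p/n)$.*

We have $\mathcal N\subset\mathcal U(2R)$, and $|\kappa(\Omega)-\kappa(\Omega_*)|\le p^{-1/2}$ on $\mathcal N$. Hence, under (6) with a sufficiently large constant, the local minimax rate is exactly $\kappa^{-1}\sqrt{p/n}$. ZINE attains it without knowing $\kappa$.

For a concrete reading, suppose that each taxon is absent with probability $\delta$ and that $\|\Omega^\circ\|_F^2\asymp p$. Then $\kappa^2\asymp\delta$, and under (6) the optimal rate is

$$\sqrt{\frac p{n\delta}}=\frac{p}{\sqrt{\text{expected number of zeros in the data}}}.$$

For fixed $\delta>0$, measuring absolute abundances could improve this only by a constant factor. For $\delta=0$, no estimator is uniformly consistent.

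## 5 Discussion

Whether zeros help depends on what they mean. A masked taxon only removes information. An absent taxon perturbs the network and exposes the part of $\Omega$ that normalization hides. Our results do not cover sampling zeros, so applying them requires telling absence from nondetection. This is most plausible in communities assembled by design.

The rate theory is narrower than the identification theory, since Condition 1 excludes dependent zeros and mean shifts caused by absences. The second restriction disappears when each pattern has two conditionally independent replicates, because their difference divided by $\sqrt2$ satisfies (2) with mean zero.

We do not claim that the exponent 6 in (6) is optimal. The rate for smaller $\kappa$ remains open, and we have not studied the estimator numerically. Finally, dense matrices require $n\gtrsim p$ even with the basis observed, so sparse methods remain necessary when $p\gg n$.

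## Supplementary Materials: Proofs

### S.1 Proof of Theorem 1 and Corollary 1

Let $J=S^c$. By the Schur complement formula,

$$G_v\Sigma_vG_v=G_v\Sigma G_v-F_J,\qquad F_J=G_v\Sigma_{\cdot J}\Sigma_{JJ}^{-1}\Sigma_{J\cdot}G_v.$$

Assume statement 3. Then $G_v\Sigma G_v=G_v\Sigma'G_v$. In case (a), and in case (b) with $k\in J$, we have $F_J=F_J'=0$. In case (b) with $k\notin J$, we have $\Sigma_{JJ}=\Sigma'_{JJ}$ and $G_v\Sigma_{\cdot J}=-G_v\Sigma'_{\cdot J}$. This proves statement 2, which implies statement 1.

Now assume statement 1. The full pattern gives $\Sigma'=\Sigma+a\mathbf 1^T+\mathbf 1a^T$ for some $a\ne0$. Hence $F_J=F_J'$ whenever $|J|\le2$. Let $\sigma_j$ be column $j$ of $\Sigma$, and write $G_j=G_{\mathbf 1-e_j}$. Taking $J=\{j\}$ gives

$$G_j(\sigma_j+a)=\pm(1+2a_j/\sigma_{jj})^{1/2}\,G_j\sigma_j.\tag{S1}$$

In particular, if $G_ja\ne0$, then $G_j\sigma_j$ is a multiple of $G_ja$.

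*Case 1: $a$ is constant.* Here (S1) forces $G_j\sigma_j=0$ for every $j$. By symmetry all off-diagonal entries of $\Sigma$ agree, which gives (a).

The other two cases share an argument. In each, for the indices considered, we will have $G_v\Sigma_{\cdot J}=G_vw\,\gamma_J^T$ and $G_v\Sigma'_{\cdot J}=G_vw\,\gamma_J'^T$ for some vectors $w,\gamma,\gamma'$. Call $J$ *informative* if $G_vw\ne0$. All singletons considered will be informative. For informative $J$ with $|J|\le2$,

$$f_J:=\det\Sigma_{JJ}\,\det\Sigma'_{JJ}\,\{\gamma_J'^T(\Sigma'_{JJ})^{-1}\gamma_J'-\gamma_J^T\Sigma_{JJ}^{-1}\gamma_J\}=0.$$

We will find numbers $\lambda_j$, vectors $\xi_j\in\mathbb R^2$ with first coordinate 1, a linear form $\ell$, and a quadratic form $\phi$ such that

$$f_J=\Bigl(\prod_{j\in J}\lambda_j^2\Bigr)\{\ell(x,y)+\phi(x,y)\},\qquad N=\begin{pmatrix}x&y\\y&z\end{pmatrix}=\sum_{j\in J}\frac{\xi_j\xi_j^T}{\lambda_j}.\tag{S2}$$

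The expression for $f_J$ is a polynomial in the $\lambda_j$, so it remains valid by continuity when some of them vanish. Let $\phi[\cdot,\cdot]$ be the bilinear form of $\phi$. Singletons and informative pairs give, respectively,

$$\lambda_j\ell(\xi_j)+\phi(\xi_j)=0,\qquad\lambda_j\lambda_k\,\phi[\xi_j,\xi_k]=0.\tag{S3}$$

Pairwise $\phi$-orthogonal vectors on which $\phi$ does not vanish are linearly independent. Since the $\xi_j$ lie in $\mathbb R^2$, we obtain:

$(*)$ If three indices have nonzero $\lambda$ and all their pairs are informative, then one of them satisfies $\phi(\xi_j)=\ell(\xi_j)=0$.

*Case 2: after relabeling, $a=a_0\mathbf 1+te_1$ with $t\ne0$.* By (S1), for $j\ge2$ the entry $\sigma_{ij}$ does not depend on $i\notin\{1,j\}$. Thus $\sigma_{ij}=c$ for all distinct $i,j\ge2$. Put $w=e_1$ and $c'=c+2a_0$, and for $j\ge2$ put

$$\lambda_j=\sigma_{jj}-c,\qquad\gamma_j=\sigma_{1j}-c,\qquad\gamma_j'=\gamma_j+t,\qquad\xi_j=(1,\gamma_j)^T.$$

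Every singleton or pair in $\{2,\dots,p\}$ is informative. By the Sherman–Morrison formula, the term in braces in the definition of $f_J$ equals

$$2ty+t^2x-\frac{c'(y+tx)^2}{1+c'x}+\frac{cy^2}{1+cx}.$$

Multiplying by $(1+cx)(1+c'x)$ gives (S2) with

$$\ell=t^2x+2ty,\qquad\phi=cx\ell+(c-c')y^2.$$

At most one $\lambda_j$ vanishes, because $\Sigma\succ0$. So $(*)$ applies, and it yields $\gamma_j=-t/2$ for some $j$ and then $c=c'$. The first equation in (S3) now reads $\sigma_{kk}\ell(\xi_k)=0$. Hence $\gamma_k=-t/2$ for all $k\ge2$, which gives (b).

*Case 3: $G_ja\ne0$ for every $j$.* We derive a contradiction. Let $\Xi=(\mathbf 1,a)$, with rows $\xi_j^T$. By (S1), $\sigma_{ij}=\xi_i^T\eta_j$ for $i\ne j$ and some $\eta_j\in\mathbb R^2$. The matrix $(\xi_i^T\eta_j)$ is symmetric and $\Xi$ has rank two. Therefore

$$\Sigma=\operatorname{diag}(\lambda)+\Xi K\Xi^T,\qquad K=\begin{pmatrix}k_0&k_1\\k_1&k_2\end{pmatrix}.$$

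The matrix $\Sigma'$ has the same form with $k_1+1$ in place of $k_1$. Take $w=a$, $\gamma_j=k_1+k_2a_j$, and $\gamma_j'=\gamma_j+1$. With $d=\det K$, the Woodbury formula gives

$$\gamma_J^T\Sigma_{JJ}^{-1}\gamma_J=k_2-\frac{k_2+dx}{\det(I+NK)},\qquad\det\Sigma_{JJ}=\det(I+NK)\prod_{j\in J}\lambda_j,$$

where $\det(I+NK)=1+k_0x+2k_1y-dy^2+(k_2+dx)z$. For $\Sigma'$, $d$ becomes $d-\nu$, where $\nu=2k_1+1$. On cross-multiplying, the terms in $z$ and $xy^2$ cancel, and (S2) holds with

$$\ell=\nu x+2k_2y,\qquad\phi=\nu(k_0x^2+2k_1xy+k_2y^2)+2dxy.$$

We check the hypothesis of $(*)$. A pair is uninformative only if $a$ is constant outside it. There is at most one such pair: since $p\ge5$, two would make $a$ constant outside a single coordinate. Also, $\Sigma\succ0$ implies that at most two $\lambda_j$ vanish, and that two such indices have different values of $a_j$. Thus, if an uninformative pair has both $\lambda$'s nonzero, at least four $\lambda_j$ are nonzero. In every case three suitable indices exist.

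Let $j$ be given by $(*)$. From $\ell(\xi_j)=0$ we get $\nu=-2k_2a_j$ and $k_1+k_2a_j=-1/2$. Then

$$0=\phi(\xi_j)=-2a_j(k_1+k_2a_j)^2=-a_j/2,$$

so $a_j=0$ and $\nu=0$. Now (S3) gives $a_k(k_2\lambda_k+d)=0$ for all $k$, and $\lambda_kda_k=0$ for every informative pair $\{j,k\}$.

At least two coordinates $a_k$ are nonzero. If $d\ne0$, their $\lambda_k$ are nonzero, which produces two uninformative pairs. If $d=0$, then $k_0k_2=1/4$, so their $\lambda_k$ vanish and the corresponding $2\times2$ block of $\Sigma$ is singular. Both conclusions are impossible. This proves Theorem 1.

In (a) and (b), $(e_i-e_j)^T\Sigma(e_k-e_l)=0$ for any four distinct indices. Corollary 1 follows. ∎

### S.2 Proof of Lemma 1

We derive a slightly more general identity for later use. Suppose that $Z=G_v(Y+f)$, where $Y\mid v\sim N(0,\Sigma_v)$ and $f$ is fixed. Let $Q=V-vh^T/\tau$ and $\zeta=Y(h^TY)-g$. Since $Qv=0$, we have $\widetilde Y=Q(Y+f)$. Expanding (3) gives

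$$\widehat\Sigma-YY^T=-\frac{\zeta v^T+v\zeta^T}\tau+\frac{h^T\zeta}{\tau^2}vv^T+Q(Yf^T+fY^T+ff^T)Q^T.\tag{S4}$$

Because $\Sigma_v\Omega g=g$, we have $\Sigma_vh=g+\rho$. Hence $E(\zeta\mid v)=\rho$ and $h^T\rho=(g+\rho)^T\Delta g$. Taking $f=0$ proves the lemma. ∎

### S.3 Proof of Theorem 2

Write (6) as

$$p^{-1/2}\le\theta\kappa^3,\qquad\sqrt{p/n}\le\theta\kappa^3,\tag{S5}$$

where $\theta$ will be chosen sufficiently small. Constants $c,C$ depend on $R$ and $\alpha$ but not on $\theta$. We use $\kappa\le R$ without comment. In particular, $p$ and $n/p$ are large when $\theta$ is small.

We need one standard concentration result. Let $(x_k,y_k)$ be $m\ge p$ independent copies of a pair of vectors in $\mathbb R^p$ with sub-Gaussian norms at most $C$. Then

$$\Bigl\|\frac1m\sum_kx_ky_k^T-Exy^T\Bigr\|\le C\sqrt{p/m},\tag{S6}$$

both in expectation and with probability at least $1-2e^{-p}$. This is Vershynin (2012, Remark 5.40) applied to the concatenated vectors.

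Let $\Pi=\operatorname{diag}(\pi)$, and define

$$\mathcal L(B)=E(\Sigma_vBV)\Pi^{-1},\qquad\mathcal T(B)=B-\mathcal L(B)/R,\qquad\|B\|_\star=\|B\|+2R^6\|B\|_c.$$

The norm $\|\cdot\|_\star$ is equivalent to the spectral norm, with constants depending only on $R$.

**Lemma S1.** *The map $\mathcal T$ is self-adjoint. It contracts both $\|\cdot\|_F$ and $\|\cdot\|_\star$ by the factor $q_1=1-1/(2R^3)$. Moreover, $\|\mathcal L(B)\|_F\ge R^{-2}\|B\|_F$.*

*Proof.* The map $\mathcal L$ multiplies column $j$ by $A_j=E(\Sigma_v\mid v_j=1)$. Since $V/R\preceq\Sigma_v\preceq RV$, the eigenvalues of $A_j$ and of $\bar\Sigma=E\Sigma_v$ lie in $[R^{-2},R]$. This proves self-adjointness and the last claim. It also shows that $\mathcal T$ contracts $\|\cdot\|_F$ and $\|\cdot\|_c$ by $1-R^{-3}$.

If $v_j=1$, then $\Sigma_v-\Sigma_{v-e_j}=\Sigma_ve_je_j^T\Sigma_v/(\Sigma_v)_{jj}$. By independence of the indicators,

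$$A_j-\bar\Sigma=(1-\pi_j)\,E\{\Sigma_ve_je_j^T\Sigma_v/(\Sigma_v)_{jj}\mid v_j=1\}.$$

Thus $\mathcal L(B)=\bar\Sigma B+E(\Sigma_vH_v)$, where $H_v$ is diagonal. Its $j$th entry is $(1-\pi_j)(\Sigma_vB)_{jj}/\{\pi_j(\Sigma_v)_{jj}\}$ if $v_j=1$, and zero otherwise. Hence $\|H_v\|\le R^3\|B\|_c$ and

$$\|\mathcal T(B)\|\le(1-R^{-3})\|B\|+R^3\|B\|_c.$$

Adding $2R^6$ times the column bound proves the claim for $\|\cdot\|_\star$. ∎

From now on $Y$ denotes the centered log-basis. After Step 1, $Z=G_v(Y+f)$ with $f=\mu-\mu_1\mathbf 1-\hat\mu$.

**Lemma S2.** *With probability at least $1-\alpha/2$,*

$$\|\hat\pi-\pi\|+\|f\|\le C\sqrt{p/n}\le1,\qquad\|B_0-\Omega\|_F\le C\theta\kappa^3\sqrt p.$$

*Proof.* Except with probability $pe^{-cn}$, each taxon occurs together with taxon 1 in at least $cn$ samples. Given such patterns, each $f_j$ has mean zero and variance at most $C/n$. Also $E\|\hat\pi-\pi\|^2\le Cp/n$. Markov's inequality gives the first bound.

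Condition on Step 1. The matrix $E(ZZ^T\mid v)-\Sigma_v$ has rank at most three and bounded spectral norm, so its Frobenius norm is bounded. By (S6), except with probability $2pe^{-p}$, the sample average of $v_jZZ^T$ is within $C\sqrt{p/n}$ of its mean for every $j$. With probability as close to 1 as required, the average of $V$ is within $C\sqrt{p/n}$ of $\Pi$ in Frobenius norm.

Since $\mathcal L(\Omega)=I$, the matrix inside the norm in (4) is then within $C(1+p/\sqrt n)$ of $\mathcal L(B-\Omega)\Pi$ in Frobenius norm, uniformly over $B\in\mathcal U(R)$. Comparing the objective at $B_0$ and at $\Omega$, and using Lemma S1, gives $\|B_0-\Omega\|_F\le C(1+p/\sqrt n)$. Now apply (S5). ∎

We henceforth condition on the first two subsamples and assume the bounds of Lemma S2.

**Lemma S3.** *We have $s\ge\kappa^2p/(8R^2)$ and $Egg^T\preceq CI$. If $B$ is fixed, $\|B\|\le C$, and $\|B-B_0\|_F\le\kappa\sqrt p/(25R)$, then the indicator computed from $B$ satisfies $P(\chi=0)\le C/(\kappa^4p)$.*

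*Proof.* We first show that, for any matrix $A$ with $\|A\|\le C$,

$$Eg_Ag_A^T\preceq CI,\qquad E\{\|g_A\|^2-s(A)\}^2\le Cp.\tag{S7}$$

For a unit vector $x$, let $H=\operatorname{diag}(x)(A^\circ)^T$ and $\varepsilon=v-\pi$. Then

$$x^Tg_A=\pi^TH\varepsilon+\varepsilon^TH\varepsilon+v^TH(\pi-\hat\pi).$$

The matrix $H$ has zero diagonal, $\|H\|_F\le C$, and $\|H^Ty\|\le C$ for all $y\in[0,1]^p$. Each of the three terms therefore has bounded second moment. This proves the first bound.

Let $\psi=(A^\circ)^T(v-\hat\pi)$, so that $\|g_A\|^2=\sum_iv_i\psi_i^2$. Define $s_0(A)$ like $s(A)$ but with $\pi$ in place of $\hat\pi$. Since $\psi_i$ is independent of $v_i$, we have $|E\|g_A\|^2-s_0(A)|\le C$. Also,

$$|s(A)-s_0(A)|\le2\|A\|^2\sum_j|\hat\pi_j-\pi_j|\le C\sqrt p.$$

Flipping $v_j$ changes $\|g_A\|^2$ by at most $\psi_j^2+2|(A^\circ g_A)_j|+\|A\|^2$. Hoeffding's inequality gives $E\psi_j^4\le C$. The Efron–Stein inequality then yields $\operatorname{Var}\|g_A\|^2\le Cp$, which completes (S7).

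By the triangle inequality and Lemma S2, $s_0(B_0)\ge\kappa^2p/(4R^2)$. The lower bound on $s$ follows from (S5).

Finally, let $a_i=b_{ii}+\{(B^\circ)^T\hat\pi\}_i$, so that $\|a\|\le C\sqrt p$. For $i\in S$ we have $(B^Tv)_i=a_i+(g_B)_i$. Therefore

$$\tau=\|g\|^2+g_{B-B_0}^Tg+a^Tg.$$

Note that $s(B-B_0)\le\|B-B_0\|_F^2\le s/64$. By (S7) and Chebyshev's inequality, except with probability $Cp/s^2$,

$$\|g\|^2>s/2,\qquad\|g_{B-B_0}\|^2\le s/32,\qquad|a^Tg|\le s/8.$$

These inequalities imply $\chi=1$. ∎

**Lemma S4.** *Let $B$ be fixed with $\|B\|\le C$. Put $\Delta=B-\Omega$, $\Gamma=\chi(\widehat\Sigma-YY^T)$, and $u=g/\|g\|$, with $u=0$ if $g=0$. Then $E\|\Gamma\|_F^2\le Cp/\kappa^2$ and*

$$\|E(\Gamma\mid v)\|_F\le C\chi\bigl\{\kappa^{-1}\|\Delta u\|+\kappa^{-2}\bigl(|u^T\Delta u|+\|\Delta u\|^2+p/n\bigr)\bigr\}.$$

*Proof.* When $\chi=1$, we have $\|g\|\ge c\kappa\sqrt p$. Hence $\|v\|\|g\|/\tau\le C/\kappa$ and $\|Q\|\le C/\kappa$. The bound on the conditional mean follows from (S4), Lemma 1, and $\|f\|^2\le Cp/n$.

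Given such a pattern, Gaussian moment bounds yield

$$E\|\zeta\|^2\le Cp\|g\|^2,\qquad E(h^T\zeta)^2\le C\|g\|^4,\qquad E\|QY\|^2\le Cp/\kappa^2.$$

Also $\|Qf\|\le C$. Thus (S4) gives $E\|\Gamma\|_F^2\le C(p\kappa^{-2}+\kappa^{-4})\le Cp/\kappa^2$. ∎

*Proof of Theorem 2.* Set $\epsilon_t=\sqrt{p/n}\,q^{-(T-t)/4}$. The choice of batches and (S5) give

$$\sqrt{p/m_t}\le C\epsilon_t,\qquad\epsilon_0\le C(p/n)^{3/8}\le C\sqrt\theta\,\kappa^2,\qquad q^T\le\epsilon_T=\sqrt{p/n}.\tag{S8}$$

Let $\Delta_t=B_t-\Omega$, and let $\mathbb P_t$ denote the average over batch $t$. The update (5) becomes

$$\Delta_{t+1}=\mathcal T(\Delta_t)-(U_{1t}+U_{2t}+U_{3t})/R,$$

where

$$\begin{aligned}U_{1t}&=\mathbb P_t\{\chi(YY^T\Omega V-V)\}\widehat\Pi^{-1},\\U_{2t}&=\mathbb P_t(\chi YY^T\Delta_tV)\widehat\Pi^{-1}-\mathcal L(\Delta_t),\\U_{3t}&=\mathbb P_t(\Gamma B_tV)\widehat\Pi^{-1}.\end{aligned}$$

*The leading noise.* Define $M_0=0$, $M_{t+1}=\mathcal T(M_t)-U_{1t}/R$, and $D_t=\Delta_t-M_t$. The indicator $\chi$ depends only on earlier batches and the current pattern. Given the earlier batches, $U_{1t}$ therefore has mean zero, and the variance formula for Gaussian quadratic forms gives $E\langle H,U_{1t}\rangle^2\le C\|H\|_F^2/m_t$. By Lemma S1 and orthogonality of martingale differences,

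$$E\langle H,M_t\rangle^2\le C\|H\|_F^2\,\epsilon_t^2/p\quad\text{for every fixed }H.$$

The instrument is built from $B_0$, so the vector $u$ of a sample in batch $t$ is independent of $M_t$. Consequently,

$$E\|M_t\|_F^2\le Cp\epsilon_t^2,\qquad E\|M_tu\|^2\le C\epsilon_t^2,\qquad E(u^TM_tu)^2\le C\epsilon_t^2/p.\tag{S9}$$

Also $E\|U_{1t}\|\le C\epsilon_t$, by (S6) for the term $\chi YY^T\Omega V$ and a Frobenius bound for the diagonal term $\chi V$.

*Localization.* Let $K_0=R(1+2R^6)$, so that $\|\Delta_0\|_\star\le K_0$. Let $\mathcal E_t$ be the event that, for all $i\le t$,

$$\|\Delta_i\|_\star\le2K_0,\qquad\|M_i\|_F+\|D_i\|_F\le\kappa\sqrt p/(50R).\tag{S10}$$

The event $\mathcal E_0$ holds by Lemma S2, and $\mathcal E_{-1}$ is the sure event. On $\mathcal E_t$, Lemmas S3 and S4 apply to $B_t$, conditionally on the earlier batches. Define

$$d_t=p^{-1/2}E\{\|D_t\|_FI(\mathcal E_{t-1})\},\quad x_t=E\{\|\Delta_t\|_\star I(\mathcal E_{t-1})\},\quad b_t=E\{\|U_{3t}\|_FI(\mathcal E_t)\}.$$

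*The term $U_{2t}$.* Let $|\cdot|$ be either the spectral or the Frobenius norm, and work on $\mathcal E_t$. The conditional mean of $U_{2t}$ has norm at most

$$C\{(\kappa^4p)^{-1}+\|\hat\pi-\pi\|\}\,|\Delta_t|.$$

Its fluctuation has expected norm at most $C\epsilon_t|\Delta_t|$. For the spectral norm this is (S6). For the Frobenius norm it follows from $E\|Y\|^2\|A^TY\|^2\le Cp\|A\|_F^2$ for fixed $A$. By (S5) and (S8),

$$E(|U_{2t}|\mid\text{earlier batches})\le C\sqrt\theta\,\kappa^2|\Delta_t|.\tag{S11}$$

*The term $U_{3t}$.* By Lemma S4, its fluctuation contributes at most $C\epsilon_t/\kappa$ to $b_t$. For its conditional mean, substitute $\Delta=M_t+D_t$ in that lemma. By (S9), the terms involving $M_t$ and $p/n$ contribute at most

$$C\{\kappa^{-1}\epsilon_t+\kappa^{-2}(\epsilon_t/\sqrt p+\epsilon_t^2)\}\le C\epsilon_t/\kappa.$$

For the terms involving $D_t$, Lemma S3 gives

$$E(\chi\|D_tu\|^2\mid\text{earlier batches})\le C\|D_t\|_F^2/(\kappa^2p).$$

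The right side is bounded on $\mathcal E_t$, and so is at most a constant times its square root. Since $|u^TD_tu|\le\|D_tu\|$, we obtain

$$b_t\le C(\kappa^{-1}\epsilon_t+\kappa^{-3}d_t).\tag{S12}$$

*Solving the recursions.* Put $q_2=(q_1+q)/2<q$. Since $D_{t+1}=\mathcal T(D_t)-(U_{2t}+U_{3t})/R$, Lemma S1, (S5), (S9), (S11), and (S12) give, for small $\theta$,

$$d_{t+1}\le q_1d_t+C\sqrt\theta\,\kappa^2(d_t+\epsilon_t)+p^{-1/2}b_t\le q_2d_t+C\kappa^2\epsilon_t.$$

We have $d_0\le C\theta\kappa^3$ and $\epsilon_{t+1}=q^{1/4}\epsilon_t$. Hence

$$d_t\le C(\theta\kappa^3q^t+\kappa^2\epsilon_t),\qquad b_t\le C(\theta q^t+\epsilon_t/\kappa).$$

In the same way, $x_{t+1}\le q_2x_t+C(\epsilon_t+b_t)$. It follows that $x_t\le C(q^t+\epsilon_t/\kappa)$, and in particular

$$x_T\le C\kappa^{-1}\sqrt{p/n}.$$

*Removing the localization.* By Markov's inequality, the probability that the first violation of (S10) involves its second inequality is at most

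$$C\kappa^{-1}\sum_t(\epsilon_t+d_t)\le C\sqrt\theta.$$

If the first violation involves the first inequality, Lemma S1 implies that $\sum_t\|U_{1t}+U_{2t}+U_{3t}\|_\star I(\mathcal E_t)\ge K_0$. This has probability at most

$$C\sum_t(\epsilon_t+\sqrt\theta\,x_t+b_t)\le C\sqrt\theta.$$

Choose $\theta$ so that $P(\mathcal E_{T-1}^c)\le\alpha/4$. Markov's inequality and the bound on $x_T$ then give $\|\Delta_T\|\le C\kappa^{-1}\sqrt{p/n}$ with conditional probability at least $1-\alpha/2$. Symmetrization does not increase the error, and Lemma S2 accounts for the remaining probability $\alpha/2$. ∎

### S.4 Proof of Theorem 3

Constants in this proof depend only on $R$. Write $\kappa_*=\kappa(\Omega_*)$ and define

$$\bar r_i=(\Omega_*)_{ii}+(\Omega_*^\circ\pi)_i,\qquad u_*=\bar r/\sqrt{\pi^T\bar r},\qquad A=\Omega_*-u_*u_*^T.$$

Since $\pi^T\bar r=E(v^T\Omega_*v)\ge p/R^2$ and $\|\bar r\|\le3R\sqrt p$, we have $\pi^Tu_*\ge\sqrt p/R$ and $1/R\le\|u_*\|\le3R^2$. Moreover,

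$$VAv=V(\Omega_*^\circ-u_*u_*^T)(v-\pi),\qquad E\|VAv\|^2\le C(p\kappa_*^2+1).\tag{S13}$$

Consider $\Omega_u=A+uu^T$ with $\|u-u_*\|\le\epsilon$. If $\epsilon$ is below a small constant, then $\Omega_u\in\mathcal N$. By Chebyshev's inequality, the event $\mathcal G=\{u_*^Tv\ge\sqrt p/(2R)\}$ has probability at least $1-C/p$. On $\mathcal G$, every such $u$ satisfies $u^Tv\ge\sqrt p/(4R)$.

Fix $v\ne0$, and put $r_u=V\Omega_uv$ and $Q_u=V-vr_u^T/(\mathbf 1^Tr_u)$. Then $\|Q_u\|\le C$ and $Q_u^Tr_u=0$. Since $r_u=VAv+(u^Tv)Vu$, it follows that

$$\|Q_u^Tu\|\le C\|VAv\|/\sqrt p\quad\text{on }\mathcal G.\tag{S14}$$

By (1), applied to the present taxa, the conditional precision matrix of $Z$ on the range of $G_v$ is

$$P_u=V\Omega_uV-r_ur_u^T/(\mathbf 1^Tr_u).$$

Its eigenvalues on that space lie in $[1/(2R),2R]$. Since $P_u=Q_u^T\Omega_uV=V\Omega_uQ_u$ and $P_uv=0$, we have

$$P_u-P_{u'}=Q_u^T(\Omega_u-\Omega_{u'})Q_{u'}=Q_u^T\{u(u-u')^T+(u-u')u'^T\}Q_{u'}.$$

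The conditional Kullback–Leibler divergence is at most $C\|P_u-P_{u'}\|_F^2$. On $\mathcal G$ we bound it using (S14), and elsewhere by $C\|u-u'\|^2$. The law of $v$ does not depend on $u$. By (S13), the divergence for $n$ samples is therefore at most

$$Cn(\kappa_*^2+1/p)\epsilon^2.$$

If all $\pi_j=1$, then $VAv=0$ and $\mathcal G$ always holds, so the divergence is zero. If the basis is observed, it is at most $Cn\|\Omega_u-\Omega_{u'}\|_F^2\le Cn\epsilon^2$.

By a volume argument, the unit ball of $u_*^\perp$ contains at least $2^{p-1}$ points $z_i$ at mutual distance at least $1/2$. Set $u_i=u_*+\epsilon z_i$. For $i\ne j$,

$$(\Omega_{u_i}-\Omega_{u_j})u_*=\|u_*\|^2(u_i-u_j),\qquad\text{so}\qquad\|\Omega_{u_i}-\Omega_{u_j}\|\ge\epsilon/(2R).$$

In each of the three settings, take $\epsilon$ to be a sufficiently small multiple of $r_n$. All pairwise divergences are then at most $(p-1)(\log2)/4$. Since $p\ge5$, Fano's inequality shows that any rule for recovering $i$ has maximal error probability at least $1/2$. Every estimator thus has error at least $\epsilon/(4R)$ with probability at least $1/2$ under some $\Omega_{u_i}$. ∎
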